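# Data Valuations That Forget: Exact Unlearning of Shapley Values under Submodular or Stable Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a data owner leaves a model market, the broker unlearns her data from the model and updates the other owners' payments. The payments, however, were also computed from her data. We ask what it costs to make the *valuation* forget, so that the broker's state after each exit is distributed exactly as in a fresh valuation of the remaining owners. We study the S-Shapley value of $n$ owners in arbitrary shards, which includes the ordinary Shapley value, for utilities in $[0,1]$, expected $\ell_1$ error $\varepsilon$, and exits fixed in advance.

For monotone submodular utilities, we forget an owner of value $\phi_p$ with $O(\varepsilon^{-2}n\phi_p\log n)$ expected utility evaluations. All $n$ exits together then cost only a polylogarithmic factor more than one valuation. The same algorithm has polylogarithmic amortized cost, for constant $\varepsilon$, on stable utilities with constant stability parameters. These include sharded ensembles of smooth learners with soft voting and a smooth score. For submodular utilities, a variant stores only the payments and handles exits that react to them, up to an arbitrarily small statistical distance.

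We prove lower bounds for one shard, small constant $\varepsilon$ and at most $n^{10}$ evaluations of preprocessing. The dependence on $\phi_p$ is optimal up to logarithmic factors. For XOS utilities, the next class above submodular ones, even approximate forgetting needs $\Omega(n/\log^2n)$ evaluations per exit, which is nearly the cost of starting over.

## 1 INTRODUCTION

A broker in a model market trains models on the data of many owners and divides the revenue among them. The Shapley value [2, 4] is the usual rule of division. The right to be forgotten lets any owner withdraw, and sharded training [7, 8] limits the retraining that a withdrawal causes. Xia et al. [1] brought these two subjects together. They introduced the S-Shapley value for sharded training and gave delta-based algorithms that estimate its change after an exit.

Their updates are unbiased, but an unbiased estimate need not forget. The departed data cancels from the expected payment and remains in the sampling error (Example 3.3). The stored valuation therefore still depends on data that the broker has promised to erase.

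**Gaps and Challenges.** Two questions are left open.

- *Forgetting without recomputation.* One can forget by storing sampled coalitions and reevaluating those that contained the leaver. She belongs to half of the prefixes of a random order on average, so this saves only a constant factor. Even checking each stored sample is too expensive. *Can a valuation forget exactly while inspecting almost none of its samples?*
- *The limits of forgetting.* A scheme that only needs accuracy may overlook small changes. A scheme that forgets may not, because an overlooked change is a trace of the leaver. *For which utilities does this make forgetting as hard as recomputation?*

**Contributions.** We represent a valuation by *tokens*. A token is a random order of the owners together with an owner who holds it, and payments are proportional to token counts. Under diminishing returns, an exit never invalidates a token held by someone else. Moreover, the leaver's own tokens are exactly the random material needed to raise the other payments. Passing each of them to an heir, found by binary search, restores the law of a fresh valuation.

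Our results are as follows. Utilities lie in $[0,1]$, there are $m$ shards, and costs are expected numbers of utility evaluations.

- For monotone submodular utilities and fixed exits, we achieve exact forgetting at cost $O(\varepsilon^{-2}n\phi_p\log n)$ for the exit of $p$. The amortized cost over all $n$ exits is $O(\varepsilon^{-2}\log^2n\log 2m)$ in every exit order. Recomputation by our initial algorithm costs $O(\varepsilon^{-2}n\log n)$ per exit (Theorems 5.2 and 5.4).
- For $(G,K)$-stable utilities, which need not be monotone, the amortized cost is $(G+1)^2(K+1)\varepsilon^{-2}\operatorname{polylog}n$. Here $G$ bounds marginal contributions and $K$ bounds complementarities. Both are constants for smooth sharded ensembles (Proposition 3.2 and Theorem 5.4).
- For monotone submodular utilities and exits that react to past payments, storing the payments alone suffices. The amortized cost is $\varepsilon^{-2}\operatorname{polylog}(n/\varepsilon\delta)$ for statistical distance $\delta$ (Theorem 6.1).
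- For one shard, small constant $\varepsilon$ and bounded preprocessing, the factors $n\phi_p$ and $K$ are necessary up to logarithms, for $8/n\le\phi_p\le1/(100\ln n)$ and $8\le K\le\sqrt n$ (Theorem 7.1). Under the same restrictions, forgetting for XOS utilities costs $\Omega(n/\log^2n)$ per exit (Theorem 7.2).

**Organization.** Section 2 reviews related work, and Section 3 fixes the model. Section 4 computes the initial valuation, and Section 5 updates it. Section 6 treats adaptive exits. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 RELATED WORK

**Data valuation.** The S-Shapley value is Owen's value for games with a priori unions [3]. The closest earlier work consists of the update algorithms in [1, 5]. Recently, Yang et al. [6] maintained Shapley values when each prediction depends on a small support set, by recomputing the affected local games. We assume no locality. To our knowledge, no earlier method forgets a black-box valuation at a cost asymptotically below recomputation.

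Two game-theoretic ideas guide our analysis. Under diminishing returns, an exit can only raise the remaining Shapley values, which is the submodular counterpart of Sprumont's population monotonicity [13]. Lemma 5.3 adapts the potential of Hart and Mas-Colell [14] to shards.

**The right to be forgotten.** Our definition is exact unlearning [7, 8], applied to the broker's entire valuation state. In data structures it is called weak history independence [11]. Ullah et al. [9] obtain exact unlearning by coupling runs on neighboring data sets, and our update is also a coupling. Adaptive requests are studied in [10, 12].

Work proportional to the affected share also appears in consistent hashing [15] and incremental PageRank [16]. Those methods can read the structure that they update, whereas we only evaluate coalitions. Inspecting a random subset selected by a cheap bound is in the spirit of [20]. Our lower bounds use hidden random sets [21], sensitivity arguments [22], and a variant of the tribes function [23].

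## 3 PRELIMINARIES

Table 1 lists the main notation. We assume $n\ge2$ and $0<\varepsilon\le1$, and we write $H_k=1+1/2+\dots+1/k$.

**Table 1: Notation.**

| Notation | Meaning |
|---|---|
| $N$, $A$ | all $n$ owners; the remaining owners |
| $m$, $m_A$ | number of shards; number of shards meeting $A$ |
| $s_i$ | number of remaining owners in the shard of $i$ |
| $U:2^N\to[0,1]$ | utility, accessed by evaluating coalitions |
| $\Pi_A$ | uniform law on admissible orders of $A$ |
| $\Delta_i(\pi)$ | marginal contribution of $i$ in the order $\pi$ |
| $\phi_i(A)$ | S-Shapley value of $i$ |

### 3.1 S-Shapley Value

An order of $A$ is *admissible* if the members of each shard are consecutive. If $P_i$ is the set of predecessors of $i$ in $\pi$, then
$$\Delta_i(\pi)=U(P_i\cup\{i\})-U(P_i),\qquad \phi_i(A)=\mathbb E_{\pi\sim\Pi_A}\Delta_i(\pi).$$
With one shard, this is the Shapley value.

To draw from $\Pi_A$, give every shard and every owner an independent uniform clock in $[0,1]$. Sort by shard clock, and then by owner clock. This shows that erasing $p$ from $\pi\sim\Pi_A$ leaves an order $\pi-p$ with law $\Pi_{A-p}$.

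Given the two clocks $(t,u)$ of $p$, her predecessor set $S(t,u)$ contains each other shard with probability $t$ and each of her shard-mates with probability $u$, independently. Hence
$$\phi_p(A)=\int_0^1\!\!\int_0^1 g(t,u)\,dt\,du,\qquad g(t,u)=\mathbb E\big[U(S(t,u)\cup\{p\})-U(S(t,u))\big].\tag{1}$$

### 3.2 Classes of Utilities

A utility is *monotone* if its marginal contributions are nonnegative. It is *submodular* if they do not increase as the coalition grows. Normalized coverage, information gain [17] and nearest-neighbor facility location [18] have both properties. A utility is *XOS* if it is a maximum of nonnegative additive functions. Every monotone submodular utility with $U(\emptyset)=0$ is XOS.

Our other tractable class is a second-order form of algorithmic stability [19]. In an order $\pi$, let $b_i$ be the rank of the shard of $i$ among the shards meeting $A$, and let $k_i$ be the rank of $i$ within that shard. Fix an owner $p$ and set
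$$v_i=\frac1{b_ik_i},\qquad \omega_i=\begin{cases}1/k_i&\text{if $p$ precedes $i$ in the same shard},\\ 1/(b_is_p)&\text{if $p$ lies in an earlier shard},\\ 0&\text{otherwise.}\end{cases}$$
A prime denotes evaluation at $\pi-p$. Erasing $p$ lowers at most one of $b_i,k_i$, and lowers it by one. Thus $\omega_i\le1/2$ and
$$v_i\le v_i'\le(1+2\omega_i)v_i\le2v_i.\tag{2}$$

**Definition 3.1.** A utility is *$(G,K)$-stable* if, for all $A$, all admissible orders of $A$ and all distinct $i,p\in A$,
$$|\Delta_i|\le Gv_i,\qquad \Delta_i'\ge\Delta_i-Kv_i\omega_i.$$
The first inequality is also required when $A=\{i\}$.

With one shard, this says that the $k$-th arrival contributes at most $G/k$ in absolute value, and that no single predecessor raises that contribution by more than $K/k^2$.

**Proposition 3.2.** *Suppose a learner maps a probability vector $x$ over the owners of a shard to an output $f(x)$ in a convex subset of a Euclidean space. Suppose $f$ and its first and second partial derivatives have norm at most $\beta$. Let $F$ map that convex set to $[0,1]$, with gradient and Hessian of norm at most $\beta$. For $S\neq\emptyset$, let $U(S)$ be $F$ applied to the average output of the shards meeting $S$, each trained with uniform weights on its part of $S$. Then $U$ is $(G,K)$-stable, where $G$ and $K$ depend only on $\beta$.*

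*Proof.* Constants in this proof depend on $\beta$. At total weight $k$, the map $x\mapsto f(x/\|x\|_1)$ has first derivatives $O(1/k)$ and second derivatives $O(1/k^2)$. So removing one of $k\ge2$ owners changes a shard's output by $O(1/k)$. The mixed second difference for two of $k\ge3$ owners is $O(1/k^2)$.

If $i$ is first, then $|\Delta_i|\le1=v_i$. Otherwise, let $z$ and $z+\zeta$ be the ensemble outputs just before and after $i$ arrives. If $k_i\ge2$, then $\zeta$ is $1/b_i$ times the change in her shard's output. If $k_i=1$, then $\zeta=(f_i-z)/b_i$, where $f_i$ is the output trained on $i$ alone. In both cases $\|\zeta\|=O(v_i)$, which gives the first condition.

The second condition is trivial if $\omega_i=0$. If $\omega_i=1/2$, it follows from the first condition and (2). Three cases remain.

- If $p$ is in the same shard, then $k_i\ge3$. We have $\|z'-z\|=O(v_i)$ and $\|\zeta'-\zeta\|=O(v_i/k_i)$.
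- If $p$ is in an earlier shard and $s_p\ge2$, then $\|z'-z\|=O(1/(b_is_p))$. We have $\zeta'=\zeta$ for $k_i\ge2$, and $\zeta'-\zeta=(z-z')/b_i$ for $k_i=1$.
- If $p$ is alone in an earlier shard, then $b_i\ge3$ and $\|z'-z\|=O(1/b_i)$. We have $\zeta'=\zeta b_i/(b_i-1)$ for $k_i\ge2$, and $\zeta'=(f_i-z')/(b_i-1)$ for $k_i=1$.

In each case, $\|z'-z\|=O(\omega_i)$ and $\|\zeta'-\zeta\|=O(v_i\omega_i)$. Since $\Delta_i=\int_0^1\langle\nabla F(z+\tau\zeta),\zeta\rangle\,d\tau$, we get $|\Delta_i'-\Delta_i|=O(v_i\omega_i)$. □

An example is sharded logistic regression with bounded features, fixed $\ell_2$ regularization, averaged predicted probabilities, and one minus the Brier score. The required bounds follow by differentiating the optimality condition twice, because the regularized Hessian has a bounded inverse. The proposition does not cover hard majority voting or 0–1 accuracy.

### 3.3 Desiderata for Forgetting

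A *scheme* has two procedures. $\mathrm{Init}(A)$ builds a state by evaluating subsets of $A$. $\mathrm{Exit}(p)$ updates the state. As in [1], it may evaluate coalitions containing $p$ while serving her request, after which it erases its workspace. The state includes the published vector $y$. Parameters such as $n,m,G,K,\varepsilon$ are public and remain fixed. We allow exact real arithmetic and sampling.

Except in Section 6, the exit sequence is fixed in advance and revealed one request at a time. We consider three properties, each required after every exit.

**D1. Accuracy:** $\mathbb E\|y-\phi(A)\|_1\le\varepsilon$.

**D2. Exact forgetting:** The state has the same law as $\mathrm{Init}(A)$.

**D3. Weak forgetting:** If two utilities in the class agree on all subsets of $A$, then the laws of $y$ under them are within total variation distance $1/10$.

*Comparison:* D2 implies D3. Property D3 constrains only the current payments and allows the broker to keep anything in secret. Our main algorithm satisfies D2, while our lower bound on forgetting assumes only D3.

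**Example 3.3.** Take one shard $\{1,2,3\}$. Let $U(S)=\mathbf 1[1\in S]$ and $\tilde U(S)=\mathbf 1[S\cap\{1,3\}\ne\emptyset]$. These utilities agree once owner 3 leaves. Estimate the values by sampling orders, and then add an independently sampled delta estimate. Under $U$, owner 1 receives exactly 1. Under $\tilde U$, the initial sampling error persists and her payment is random. The update therefore violates D2.

## 4 COMPUTING THE VALUATION WITH TOKENS

We treat both tractable classes together.

- For monotone submodular utilities, set $G=K=\gamma=0$ and $M=1$ in all formulas below.
- For $(G,K)$-stable utilities, set $\gamma=G+1$ and $M=1+\gamma H_mH_n$.

Define the *weight* $w_i(\pi)=\Delta_i(\pi)+\gamma v_i(\pi)$. Weights are nonnegative, and they sum to at most $M$ along any order. In the stable case,
$$v_i\le w_i\le(2G+1)v_i.\tag{3}$$

Let $\lambda=nM/\varepsilon^2$. A *token* is a pair $(\pi,i)$, and we say that $i$ *holds* it. The state is a multiset of tokens, stored in sorted order. It is *fresh for $A$* if the multiplicities are independent and
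$$\#(\pi,i)\sim\mathrm{Poisson}\big(\lambda\,\Pi_A(\pi)\,w_i(\pi)\big).\tag{4}$$
If $i$ holds $Y_i$ tokens, the broker publishes
$$y_i=\frac{Y_i}{\lambda}-\gamma\,\mathbb Ev_i,\qquad \mathbb Ev_i=\frac{H_{m_A}H_{s_i}}{m_As_i}.$$

We use two standard facts [24]. Sums of independent Poisson counts are Poisson. If the items in independent Poisson counts are independently relabeled or discarded, the resulting counts are again independent and Poisson.

> **Algorithm 1: Init($A$).**
> 1. Draw $\mathrm{Poisson}(\lambda M)$ independent pairs $(\pi,z)$, with $\pi\sim\Pi_A$ and $z$ uniform on $(0,M)$.
> 2. For each pair, binary search for the first owner $i$ at which the running sum of the weights reaches $z$. If there is one, store $(\pi,i)$.

**Theorem 4.1.** *Algorithm 1 produces a fresh state with $O(\lambda M\log n)$ expected evaluations. A fresh state gives an unbiased estimate of $\phi(A)$ that satisfies D1.*

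*Proof.* The running sums are nondecreasing. Marginal contributions telescope, so each running sum takes two evaluations. Given $\pi$, owner $i$ is selected with probability $w_i/M$, which proves (4).

The count $Y_i$ is Poisson with mean $\lambda\mathbb Ew_i$. Hence $\mathbb Ey_i=\phi_i(A)$, and
$$\mathbb E\|y-\phi(A)\|_1\le\sum_i\sqrt{\mathbb Ew_i/\lambda}\le\sqrt{nM/\lambda}=\varepsilon.\qquad\square$$

With $\gamma=0$ and $M=1$, this proof uses only monotonicity. Rerunning Algorithm 1 therefore forgets exactly for every monotone utility, at cost $O(\varepsilon^{-2}n\log n)$ per exit. This is our baseline.

## 5 UPDATING THE VALUATION UPON UNLEARNING

### 5.1 Inheritance

Suppose $p$ leaves $A$. For an order $\pi$ and $i\ne p$, define
$$c_i=Kv_i\omega_i,\qquad h_i=w_i'-w_i+c_i,\qquad e=Gv_p+(2\gamma+K)\sum_{i\neq p}v_i\omega_i.$$
The quantities $c_i$ and $e$ are known without evaluating $U$. They vanish in the submodular case.

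**Lemma 5.1.** *We have $h_i\ge0$ and $\sum_{i\ne p}h_i\le w_p+e$. Any running sum of the $h_i$ along $\pi$ takes $O(1)$ evaluations.*

*Proof.* If $i$ precedes $p$, then $h_i=0$. Otherwise, $h_i\ge0$ follows from submodularity, or from Definition 3.1 and (2).

Let $P$ be a prefix of $\pi$ containing $p$. Telescoping along both $\pi$ and $\pi-p$ gives
$$\sum_{i\in P-p}h_i=\Delta_p-\big[U(P)-U(P-p)\big]+\sum_{i\in P-p}\big(\gamma(v_i'-v_i)+c_i\big).$$
This proves the last claim.

Now take $P=A$. The bracket is the marginal contribution of $p$ in an admissible order that puts her last. It is therefore at least $-G/(m_As_p)\ge-Gv_p$. The bound on the sum follows from (2) and $\Delta_p\le w_p$. □

> **Algorithm 2: Exit($p$).**
> 1. Remove the tokens held by $p$. Call the multiset of their orders the *estate*.
> 2. Add to the estate independent $\mathrm{Poisson}(\lambda\Pi_A(\pi)e(\pi))$ copies of each order $\pi$.
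> 3. For each $\pi$ in the estate, draw $z$ uniformly from $(0,w_p+e)$. Binary search for the first owner $i$ at which the running sum of $h$ reaches $z$. If there is one, store $(\pi,i)$.
> 4. Select each stored token $(\pi,i)$ for inspection with probability $c_i/(v_i+c_i)$. For a selected token, evaluate $w_i'$ and discard the token with probability $(v_i+c_i)/(w_i'+c_i)$.
> 5. Erase $p$ from every stored order, and publish the new vector.

All random choices are independent. Line 2 is implemented by drawing orders at rate $\lambda$ times an upper bound on $e$ and thinning them, which needs no evaluations. The second probability in Line 4 is at most one, since $w_i'\ge v_i'\ge v_i$ in the stable case. For submodular utilities, Lines 2 and 4 do nothing.

For example, let $U(S)=\mathbf 1[S\ne\emptyset]$. Each token is held by the first owner in its order. When she leaves, it passes to the second owner, and no other token needs an evaluation.

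**Theorem 5.2.** *For every sharded structure and every monotone submodular or $(G,K)$-stable utility, Algorithms 1 and 2 satisfy D1 and D2.*

*Proof.* Suppose the state is fresh for $A$. We follow the means of the multiplicities, omitting the common factor $\lambda\Pi_A(\pi)$.

After Line 2, the estate has independent Poisson multiplicities with means $w_p+e$. It is independent of the tokens held by the other owners. By Lemma 5.1, Line 3 assigns an estate order to $i$ with probability $h_i/(w_p+e)$. The multiplicities of the tokens $(\pi,i)$ are now independent Poisson variables with means
$$w_i+h_i=w_i'+c_i.$$
Line 4 discards each such token with probability $c_i/(w_i'+c_i)$, or does nothing if $c_i=0$. This leaves means $w_i'=w_i(\pi-p)$.

Line 5 merges the orders that have the same restriction $\rho$ to $A-p$. Their probabilities under $\Pi_A$ sum to $\Pi_{A-p}(\rho)$. So $(\rho,i)$ has mean multiplicity $\lambda\Pi_{A-p}(\rho)w_i(\rho)$, and the state is fresh for $A-p$. Induction and Theorem 4.1 finish the proof. □

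### 5.2 Cost of Exits

Each leaver's value may have grown through earlier exits. The next lemma shows that this growth is limited in total.

**Lemma 5.3.** *Let $U$ be monotone and submodular. For any exit sequence, the values of the leavers at their times of exit sum to at most $(1+\ln n)(1+\ln m)$.*

*Proof.* Fix $t,u\in(0,1]$. Form a random set $Z$ by activating each shard with probability $t$ and keeping each member of an active shard with probability $u$. Put $\Phi(A)=\mathbb EU(Z\cap A)-U(\emptyset)$.

We have $\Pr[p\in Z]=tu$. Given this event, $(Z\cap A)-p$ can be coupled to be a subset of $S(t,u)$. Submodularity gives
$$\Phi(A)-\Phi(A-p)\ge tu\,g(t,u),$$
with $g$ as in (1). Also $\Phi\ge0$, and $\Phi(N)\le\Pr[Z\ne\emptyset]\le\min\{1,mt,ntu\}$.

Sum over the exits, divide by $tu$, and integrate. By (1), the total value is at most
$$\int_0^1\!\!\int_0^1\frac{\min\{1,mt,ntu\}}{tu}\,du\,dt\le(1+\ln n)\int_0^1\frac{\min\{1,mt\}}t\,dt=(1+\ln n)(1+\ln m).\qquad\square$$

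**Theorem 5.4.** *The expected number of evaluations made by Algorithm 2 is bounded as follows.*

*(a) For monotone submodular utilities, the exit of $p$ costs $O(\varepsilon^{-2}n\,\phi_p(A)\log n)$. Any exit sequence costs $O(\varepsilon^{-2}n\log^2n\log2m)$ in total.*

*(b) For $(G,K)$-stable utilities, the exit of $p$ costs*
$$O\!\left((G+1)^2(K+1)\,\varepsilon^{-2}\,\frac n{m_As_p}\,\log^3n\,\log^22m\right).$$
*Any exit sequence costs $O((G+1)^2(K+1)\varepsilon^{-2}n\log^4n\log^32m)$ in total.*

*Proof.* (a) The estate has expected size $\lambda\phi_p(A)$, and each of its orders takes $O(\log n)$ evaluations. Lemma 5.3 bounds the total.

(b) Put $\eta=H_nH_m/(m_As_p)$, so that $\mathbb Ev_p\le\eta$. Summing separately over the shard of $p$ and over later shards gives
$$\sum_{i\ne p}v_i\omega_i\le\frac1{b_p}\sum_{k>k_p}\frac1{k^2}+\frac{H_n}{s_p}\sum_{b>b_p}\frac1{b^2}\le v_p+\frac{H_n}{b_ps_p}.$$
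The expectation of the right side is at most $2\eta$. With (3), the estate has expected size $\lambda\mathbb E(w_p+e)=O(\lambda(G+K+1)\eta)$.

By (2) and (3), the expected number of inspections is
$$\lambda\,\mathbb E\sum_{i\ne p}c_i\,\frac{w_i'+c_i}{v_i+c_i}\le\lambda\,\mathbb E\sum_{i\ne p}c_i\,\frac{w_i'}{v_i}\le4(2G+1)K\lambda\eta.$$
Each inspection takes two evaluations. Substituting $\lambda$ gives the bound for one exit.

For the total, extend the sequence until everyone has left. Consider the shard that becomes empty $j$-th from last. Whenever one of its members leaves, $m_A\ge j$. Its exits therefore contribute at most $H_n/j$ to $\sum1/(m_As_p)$, and the whole sum is at most $H_nH_m$. □

## 6 FORGETTING UNDER ADAPTIVE EXITS

Owners may leave because of the payments they have seen. The remaining set is then correlated with the scheme's randomness, and Theorem 5.2 does not apply. For monotone submodular utilities, we handle this by keeping only the counts $Y_i$ and drawing a new estate for each exit.

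Set $\lambda=9n/\varepsilon^2$. Let $\Xi_1,\dots,\Xi_n$ be independent unit-rate Poisson processes. The *ideal scheme* has state
$$Y_i(A)=\Xi_i(\lambda\phi_i(A)),\qquad i\in A,$$
and publishes $Y(A)/\lambda$. Its state is a function of the remaining data and of a seed that is independent of all data. This is strong history independence [11]. Earlier history can affect the state only through the choice of who leaves.

The difficulty is to draw the estate at a cost proportional to $\phi_p$. We use submodularity to construct an envelope for the marginal contribution of $p$. Let $R$ be the least odd integer at least $2\log_2(n\lambda/\delta)$, where $0<\delta<1$. Let $[a]$ denote $a$ rounded down to the grid $\{0\}\cup\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$.

> **Algorithm 3: Exit($p$) from the counts alone.**
> 1. For each pair $(a,b)$ of grid points, evaluate the marginal contribution of $p$ to $R$ independent copies of $S(a,b)$. Let $\mu(a,b)$ be the median.
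> 2. Put $E(t,u)=\mu([t/R],[u/R])$. Draw a Poisson process of rate $\lambda$ on $\{(t,u,z)\in[0,1]^3:z\le E(t,u)\}$.
> 3. For each point, give $p$ the clocks $(t,u)$ and draw the other clocks. Put the resulting order in the estate if $z\le\Delta_p(\pi)$.
> 4. Find heirs as in Line 3 of Algorithm 2, increment their counts, and delete $Y_p$.

The initial counts come from Algorithm 1 with the new value of $\lambda$.

**Theorem 6.1.** *Let $U$ be monotone and submodular, and let each exit be chosen with knowledge of all earlier states. The joint law of all exits and states under Algorithm 3 is within total variation distance $\delta$ of that under the ideal scheme. With probability at least $1-\delta-e^{-n}$, every published vector has $\ell_1$ error at most $\varepsilon$. All exits together take $O(\varepsilon^{-2}nR^2\log n\log2m)$ expected evaluations.*

*Proof.* First suppose that Line 2 used the whole cube. The estate would then have independent Poisson multiplicities with means $\lambda\Pi_A(\pi)\Delta_p(\pi)$. The counts would receive independent Poisson increments with means
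$$\lambda\mathbb Eh_i=\lambda\big(\phi_i(A-p)-\phi_i(A)\big).$$
For each fixed exit sequence, these are the increments of the ideal scheme. Against a deterministic adaptive strategy, a transcript consistent with the strategy has the probability that it has under its own fixed exit sequence. The two transcript laws therefore agree. Averaging covers randomized strategies.

*Truncation.* The set $S(t,u)$ can be coupled to contain the union of $R$ new independent copies of $S([t/R],[u/R])$. By submodularity, $\Delta_p$ is at most the minimum of the $R$ corresponding marginal contributions.

If this minimum exceeds $E(t,u)$, then the smallest $(R+1)/2$ of the $2R$ values all come from Line 1. The values are exchangeable, so with random tie-breaking this has probability at most $2^{-R/2}$. One exit thus omits an estate point with probability at most $\lambda2^{-R/2}$. Over at most $n$ exits, the probability is at most $\delta$.

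*Cost.* A median of nonnegative numbers is at most twice their average, so $\mathbb E\mu(a,b)\le2g(a,b)$. The function $g$ is nonincreasing in each argument. We claim that
$$g([a],[b])\le4g(a/2,b/2).$$
If $[a]>0$, then $[a]\ge a/2$ and monotonicity applies. If $[a]=0$, then $a<1/n$, so $S(a/2,\cdot)$ contains no other shard with probability at least $1/2$. This loses a factor of at most two. The same argument applies to $b$.

By (1), the expected number of points in Line 2 is at most
$$8\lambda\int_0^1\!\!\int_0^1g\Big(\frac t{2R},\frac u{2R}\Big)\,dt\,du\le32R^2\lambda\phi_p(A).$$
The expected size of the estate is at most $\lambda\phi_p(A)$. Conditional on the past, an exit therefore costs $O(R\log^2n+R^2\lambda\phi_p(A))$. Lemma 5.3 holds for every sequence and gives the total.

*Accuracy.* Fix $A$ and signs $\sigma\in\{\pm1\}^A$. Since $\sum_i\phi_i(A)\le1$, the variable $\sum_i\sigma_i(Y_i(A)-\lambda\phi_i(A))$ has log moment generating function at most $\lambda\theta^2$ for $0\le\theta\le1$. It exceeds $\lambda\varepsilon$ with probability at most $e^{-\lambda\varepsilon^2/4}$. There are $3^n$ pairs $(A,\sigma)$. Hence the ideal scheme is accurate on all sets $A$ simultaneously, except with probability $3^ne^{-9n/4}\le e^{-n}$. □

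## 7 LOWER BOUNDS

Throughout this section there is one shard, $n$ is sufficiently large, and $\varepsilon=2^{-14}$. A scheme must satisfy D1 on the stated class. Its initialization may use up to $n^{10}$ evaluations in expectation, and these are not charged to the exits. Its memory is unlimited.

### 7.1 Dependence on Value and Complementarity

**Theorem 7.1.** *For each scheme, whether or not it forgets, and each integer $r$ in the stated range, there are a utility and $r$ exits that cost $\Omega(n/\log n)$ expected evaluations in total:*

*(a) for monotone submodular utilities and $100\ln n\le r\le n/8$, with every leaver having value at most $1/r$;*

*(b) for monotone $(1,K)$-stable utilities with $K=n/r$ and $\sqrt n\le r\le n/8$.*

Thus leavers of value at most $\phi=1/r$ can cost $\Omega(n\phi/\log n)$ each, and complementarity $K$ can cost $\Omega(K/\log n)$ per exit. Both bounds match Theorem 5.4 up to logarithmic factors.

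*Proof.* Choose $q=\lfloor n/4\rfloor$ pairs $(j,j')$ of *signal* owners, with union $D$. Choose $r$ further pairs of *control* owners, with union $C$. Let $\sigma\in\{\pm1\}^q$ be uniform. Let the set $X$ of leavers contain an independent uniform member of each control pair. Define
$$x(S)=\sum_j\sigma_j\big(\mathbf 1[j\in S]-\mathbf 1[j'\in S]\big),\qquad z(S)=\frac{|S\cap C|-2|S\cap X|}r,$$
$$\psi(z)=(z-\tfrac12)_+^2,\qquad\chi(z)=\int_0^z(1-|u|)_+\,du.$$
For a base utility $U_0$ and a parameter $\rho$, put
$$U(S)=U_0(S)+\frac\rho{64q}\,\psi(z(S))\,\chi(x(S)/\rho).$$

*Membership in the classes.* On $[-1,1]$, the function $\psi$ and its first two derivatives are bounded by $1/4$, $1$ and $2$. The corresponding bounds for $\chi$ on the whole line are $1/2$, $1$ and $1$. The differences of the added term therefore have the following absolute bounds, each multiplied by $1/64$.

| control | signal | control–control | control–signal | signal–signal |
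|---|---|---|---|---|
| $\rho/(2qr)$ | $1/(4q)$ | $\rho/(qr^2)$ | $1/(qr)$ | $1/(4q\rho)$ |

For (a), take $\rho=q$ and $U_0=a-a^2/2$, where $a=|S\cap C|/(8r)+|S\cap D|/(8q)\le1/2$. Its first differences are at least $1/(16r)$ for controls and $1/(16q)$ for signals. Its second differences are $-1/(64r^2)$, $-1/(64qr)$ and $-1/(64q^2)$. So $U$ is monotone and submodular, with range in $[0,3/8]$. Every control marginal is at most $1/r$.

For (b), take $\rho=r$ and $U_0=|S|/(2n)$. All marginals of $U$ lie in $[0,1/n]$. All second differences are at most $1/(nr)=K/n^2$. So $U$ is monotone and $(1,K)$-stable.

*The final payments reveal $\sigma$.* After $X$ leaves, condition on a signal owner's clock being $u$. Then $z(S)$ and $x(S)$ are independent. Jensen's inequality gives $\mathbb E\psi(z(S))\ge\psi(u)$, and $\int_0^1\psi=1/24$.

Let $Z$ be the contribution of the other pairs to $x(S)$, so that $\mathbb E|Z|\le\sqrt{q/2}$. This owner's arrival changes $\chi(x/\rho)$ in the direction of her sign. The expected size of the change is at least
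$$\frac1\rho\Big(1-\frac{\mathbb E|Z|+1}\rho\Big)\ge\frac1{2\rho},$$
because $\rho\ge\sqrt n$. The base utility treats $j$ and $j'$ equally. Hence $\sigma_j(\phi_j-\phi_{j'})\ge1/(1536q)$.

Guess $\sigma_j$ by the sign of $y_j-y_{j'}$. By D1, at most $q/10$ guesses are wrong in expectation. With probability at least $0.6$, at most $q/4$ are wrong.

*Counting evaluations.* For fixed $S$, Hoeffding's inequality gives $\Pr_X[z(S)>1/2]\le e^{-r/8}\le n^{-12}$. Couple initialization on $U$ with initialization on $U_0$. Except with probability $n^{-2}$, the latter evaluates no such set, and the two runs coincide for every $\sigma$.

On this event, fix $X$ and the scheme's random choices. Each later answer is determined by $x(S)$, which takes at most $n$ values. Let $Q$ be the expected cost of the exits. With probability at least $3/4$, their cost is at most $4Q$, and such runs yield at most $n^{4Q}$ guesses for $\sigma$. A fixed guess has at most $q/4$ errors with probability at most $e^{-q/8}$. Therefore
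$$0.35-n^{-2}\le n^{4Q}e^{-q/8},$$
so $Q=\Omega(n/\log n)$. □

### 7.2 Forgetting beyond Submodularity

The next bound arises from forgetting itself. At each stage, the scheme must check whether any of many small groups has just lost its value because of the recent exits.

**Theorem 7.2.** *For every scheme satisfying D1 and D3 on XOS utilities, there are an XOS utility and a sequence of $\Theta(n)$ exits that cost $\Omega(n^2/\log^2n)$ expected evaluations.*

*Proof.* Choose a set $C$ of $c=\lfloor n/2\rfloor$ controls. Among the other owners, choose $k=\lfloor n/(2w)\rfloor$ disjoint groups $T_1,\dots,T_k$ of size $w=\lceil16\ln n\rceil$. For $B\subseteq\{1,\dots,k\}$, let
$$L(S)=\frac{8|S\cap C|}c,\qquad F_B(S)=\max_{j\in B}\frac{|S\cap T_j|}w,\qquad F_\emptyset=0,$$
$$10\,U_B(S)=\max\big\{3\cdot\mathbf 1[S\ne\emptyset],\ L(S)+\mathbf 1[S\cap C\ne\emptyset]+F_B(S)\big\}.$$
For $j\in B$ and $X\subseteq C$, also define
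$$10\,U_{B,j,X}(S)=\max\big\{10\,U_{B-j}(S),\ L(S)+\mathbf 1[S\cap X\ne\emptyset]+|S\cap T_j|/w\big\}.$$
Sums and maxima preserve the XOS property, so all these utilities are XOS. They take values in $[0,1]$.

The utility $U_{B,j,X}$ equals $U_B$ on sets meeting $X$, and it equals $U_{B-j}$ on sets avoiding $X$. If $U_B(S)\ne U_{B,j,X}(S)$, then three conditions hold:

1. $S$ avoids $X$;
2. $|S\cap C|>c/8$;
3. $j$ is the unique maximizer in $F_B(S)$.

In particular, one evaluation distinguishes $U_B$ from at most one of the utilities $U_{B,j,X}$ for a given $X$.

Draw $B$ uniformly, and run the scheme on $U_B$. Independently, let $\lfloor c/16\rfloor$ uniformly chosen controls leave in random order. Divide the exits into windows of length $r=\lceil200\ln n\rceil$.

*The payments reveal $B$.* At any stage, a group outside $B$ has total value exactly $3w/(10|A|)$, earned when one of its members arrives first.

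Suppose $B\ne\emptyset$, and consider the owners with clocks at most $1/2$. With probability $1-o(1)$, they include at least $c/4$ controls and at most $3w/4$ members of each group. The second assertion follows from Hoeffding's inequality and $ke^{-w/8}\le1/n$.

On this event, the second entry in the definition of $U_B$ attains the maximum from time $1/2$ onward. The term $F_B$ then rises by at least $1/4$, and a tenth of each rise is paid to a member of a group in $B$. By symmetry, each group in $B$ has value at least $1/(50k)$ above that of a group outside $B$.

Decode $B$ by comparing each group's published total with the threshold $3w/(10|A|)+1/(100k)$. By D1, the expected number of decoding errors is at most $100\varepsilon k\le k/10$.

*Each group must be checked.* Fix the exits through the end of a window, and let $X$ be that window's leavers. Let $f_j(B)$ be the probability that the decoder then includes $j$ in the run on $U_B$. Since $B$ is uniform,
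$$\mathbb E\sum_{j\in B}\big(f_j(B)-f_j(B-j)\big)=\sum_{j=1}^k\Big(\frac12-\Pr[\text{$j$ is decoded incorrectly}]\Big)\ge0.4k.$$

The utilities $U_{B,j,X}$ and $U_{B-j}$ agree on all subsets of the remaining owners. By D3, the run on $U_{B,j,X}$ includes $j$ with probability at most $f_j(B-j)+1/10$.

Run the scheme on $U_B$ and on $U_{B,j,X}$ with the same random choices. The runs agree until they evaluate a distinguishing set. So the run on $U_B$ evaluates one with probability at least $f_j(B)-f_j(B-j)-1/10$. Sum over $j\in B$ and use condition 3. In expectation, at least $0.35k$ evaluations made by the end of the window satisfy conditions 1 and 2.

*The checks cannot be made earlier.* Now average over the exit sequence. We may assume that the exits cost at most $n^2$ in expectation, since otherwise the theorem holds.

A set satisfying condition 2 contains at least $c/16$ controls that are still present when the window begins. Given the earlier history, $X$ is a uniform $r$-subset of the remaining controls. It avoids that set with probability at most $e^{-r/16}\le n^{-12}$. Earlier evaluations therefore contribute at most $(n^{10}+n^2)n^{-12}=o(1)$ to the count above.

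Each window consequently costs at least $k/3$ evaluations in expectation. There are $\Omega(n/\log n)$ windows and $k=\Theta(n/\log n)$. Some choice of $B$ and of the exit sequence attains the average total. □

The theorem also applies to any larger class, including subadditive and monotone utilities. On those classes, forgetting can improve on the recomputation baseline of Section 4 by at most a factor $O(\log^3n)$ in the worst case.

## 8 CONCLUSION AND FUTURE WORK

We extended the right to be forgotten from a model to the valuation computed with it. For monotone submodular utilities, exact forgetting costs an amount proportional to the leaver's S-Shapley value, which is polylogarithmic per exit on average at constant accuracy. Smooth sharded ensembles admit a similar amortized bound. For the ordinary Shapley value of XOS utilities, even weak forgetting is nearly as costly as recomputation.

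Several questions remain. Our lower bounds concern constant accuracy and one shard, and they do not determine the dependence on $K$ above $\sqrt n$. Our guarantee for adaptive exits is statistical and covers only submodular utilities. It would also be useful to support arrivals at a comparable cost, and to learn whether the leaver's data must be consulted while her request is served.
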